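# The Average-Case Exponent of Learning k-Variable Patterns from Fixed Finite Distributions Is k+1 under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reischuk and Zeugmann learn one-variable pattern languages from random positive examples in expected total time linear in the pattern length $n$, and they ask what can be done for $k$ variables. We study this question for distributions of substitutions that are fixed, have finite range, and are known to the learner, but may correlate the variables. Every target that is determined by its possible examples can then be learned in an expected constant number of rounds and expected total time $O(n^{k+1})$.

Assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, we prove that the exponent $k+1$ is optimal for every $k\ge1$. The hard distribution is uniform on $k+1$ binary substitutions, and the learner need succeed only on determined targets.

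Now suppose the range contains two substitutions that each give all variables a common value, with different first letters. The optimal exponent for such distributions is $k$, under the same hypothesis. Here the hard distribution makes every single variable satisfy all conditions of the one-variable theorem. Thus the linear bound already fails for two correlated variables.

## 1. INTRODUCTION

A pattern in the sense of Angluin [2] is a string of constants and variables, such as $x_1ax_2x_1$. Its language consists of the strings obtained by replacing each variable throughout by a nonempty string. A learner in Gold's model [7] receives such strings one at a time, and its guesses must stabilize on a correct pattern. If the substitutions are random, its efficiency can be measured by the expected number of operations until this happens, the expected *total learning time*.

Let us recall what is known about this quantity for a target of length $n$. For one variable, Erlebach *et al.* [5] obtained $O(n^2\log n)$. Reischuk and Zeugmann [10] reached $O(n)$ under mild conditions on the random string that replaces the variable. Their distribution is fixed independently of the target, and their first open problem is the extension to a fixed number $k>1$ of variables.

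For several variables, efficient learners are known for *product* distributions. Kearns and Pitt [8] gave a polynomial-time approximate learner for each fixed $k$. Rossmanith and Zeugmann [11] analyzed the algorithm of Lange and Wiehagen [9]. For fixed $k$ and suitable product distributions that produce one-letter substitutions, its expected total time is linear in the expected length of an example. To our knowledge, no superlinear lower bound has been known when both $k$ and the distribution are fixed, even conditionally.

We prove such bounds, with the exact exponent, in a setting that is very favorable to the learner. Only finitely many substitutions occur, and the learner knows them all. After an expected constant number of rounds it has therefore seen every possible example. It has to succeed only if these examples determine the target. The worst exponent of $n$ within each of three classes of such distributions is as follows.

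| distributions with finite range | exponent |
|---|---|
| independent variables, none with a fixed first letter | $1$ |
| *anchored*: some $(u,\dots,u)$ and $(v,\dots,v)$ with $u[1]\ne v[1]$ occur | $k$ |
| all | $k+1$ |

The upper bounds follow by routine dynamic programming. Our contribution is the lower bounds in the last two rows, which assume SETH for randomized algorithms. As in [10], the expectation is over the examples, while the target is chosen in the worst case.

These bounds limit the theorem of [10] in two directions. First, its conditions cannot simply be imposed on each variable. In our hard anchored distribution every variable satisfies them, and the product of the same marginal distributions permits linear time. Second, the analysis in [10] needs substitutions with different first and different last letters. Without this condition, one variable and two substitutions can require essentially quadratic time, even when the two examples determine the target.

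The proof is a reduction from the Orthogonal Vectors problem [14]. Related reductions give the exponent $k$ for longest common subsequences of $k$ strings [1]. They also give quadratic bounds for regular expressions [3], for approximate matching of a given pattern with variables [6], and for subsequences with gap constraints [4]. The last result, by Day *et al.*, is technically closest to ours. We use the three-track device found there: an alignment runs on one track before it tests a tuple of vectors, on a second during the test, and on a third afterwards.

Our setting adds three requirements. The $k+1$ example strings must move independently although there are only $k$ variables. Orthogonality of $k+1$ vectors must be tested although our encoding compares only two strings at a time. Finally, the number of solutions must be preserved exactly, since the learner promises nothing for ambiguous data. Section 4 meets these requirements for an intermediate problem, and Section 5 translates that problem into patterns.

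## 2. PRELIMINARIES

Let $\Sigma=\{a,b\}$, let $\varepsilon$ be the empty string, and write $[i,j]$ for $\{i,\dots,j\}$. The first letter of a string $u$ is $u[1]$. We put $\mathit{Pat}_k=(\Sigma\cup\{x_1,\dots,x_k\})^+$. A *substitution* is a morphism $h$ that fixes $a$ and $b$ and maps each variable into $\Sigma^+$. We identify it with $(h(x_1),\dots,h(x_k))$. The language $L(\pi)$ consists of all strings $h(\pi)$. Two patterns have the same language iff they agree up to renaming of variables [2].

Let $\mu$ be a probability distribution on substitutions. Its *range* is the set of substitutions of positive probability. Examples for $\pi$ are strings $h(\pi)$, with $h$ drawn independently from $\mu$ in every round. Following [10], we write $L(\pi,\mu)$ for the set of examples that can occur.

**DEFINITION 1.** A pattern $\pi\in\mathit{Pat}_k$ is *$\mu$-identifiable* if every $\psi\in\mathit{Pat}_k$ with $L(\psi,\mu)=L(\pi,\mu)$ satisfies $L(\psi)=L(\pi)$.

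A *learner for $\mu$* reads an example and outputs a pattern from $\mathit{Pat}_k$ in each round. For every $\mu$-identifiable target $\pi$, its outputs must converge with probability 1 to a pattern for $L(\pi)$. Its *total learning time* is the number of operations until convergence.

A learner may depend on $\mu$ and may be randomized. Time bounds are required only for $\mu$-identifiable targets and are expressed in $n=|\pi|$. We use the unit-cost random access machine of [10], on which reading a string costs its length. Hidden constants may depend on $k$ and $\mu$.

We recall the conditions that [10] places on the random string $Z$ replacing the single variable. A *symmetry* of $Z$ is a nonempty prefix of length at most $|Z|/2$ that is also a suffix, and $\mathit{sym}(Z)$ is the number of symmetries. Assumptions 1–4 of [10] are:

1. $E[|Z|]<\infty$.
2. $\max_{|\phi|>1}\Pr[Z\in L(\phi)]<1$, the maximum being over one-variable patterns.
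3. $E[|Z|\cdot\mathit{sym}(Z)]<\infty$.
4. With positive probability, $Z$ has no symmetry.

The analysis also uses $p<1$, where $p$ is the largest probability of a particular first letter or a particular last letter of $Z$. In [10] this is inferred from Assumption 2. The inference fails if $Z$ can be a single letter, since $a\notin L(ax)$. We therefore count $p<1$ among the conditions of their theorem.

**DEFINITION 2.** An instance of *$m$-OV* consists of $m$ lists of $N$ vectors from $\{0,1\}^d$. A *solution* selects one index in each list such that no coordinate is 1 in all $m$ selected vectors. The *$m$-OV conjecture* says that for no $\delta>0$ can a bounded-error randomized algorithm decide solvability in time $N^{m-\delta}\mathrm{poly}(d)$.

SETH for randomized algorithms implies this conjecture for every $m\ge2$. This is the reduction of Williams [14], with the variables of a formula split into $m$ parts. We may assume $N\ge2$ and, after appending zero coordinates, $2^d\ge N$.

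We need the following standard form of the isolation idea of Valiant and Vazirani [13].

**LEMMA 1.** *For fixed $m$, an instance of $m$-OV can be transformed in randomized time $O(Nd\log N)$ into one of dimension $d+m$ with the following properties. An unsolvable instance stays unsolvable. A solvable instance gets exactly one solution with probability $\Omega(\log^{-m}N)$.*

*Proof.* For each list choose $s\in[1,\lceil\log_2N\rceil+1]$ uniformly, and keep each of its indices independently with probability $2^{-s}$. Add one coordinate for this list. It is 0 in the kept vectors of the list and 1 in all other vectors of all lists. The new solutions are the old solutions that use only kept indices.

Treat the lists in turn. Suppose that $t\ge1$ indices of the current list occur in surviving solutions. With probability $\Omega(1/\log N)$ we have $2t\le2^s<4t$. In that case exactly one of them is kept with probability $t2^{-s}(1-2^{-s})^{t-1}\ge1/8$. If this happens for every list, exactly one solution remains. ∎

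## 3. LEARNING FROM FINITELY MANY SUBSTITUTIONS

We call $\mu$ *anchored* if its range contains substitutions $(u,\dots,u)$ and $(v,\dots,v)$ with $u[1]\ne v[1]$. For $k=1$ this follows from $p<1$.

**THEOREM 1.** *Let $\mu$ have finite range. There is a learner that, for every $\pi\in\mathit{Pat}_k$, converges in an expected constant number of rounds to some $\psi$ with $L(\psi,\mu)=L(\pi,\mu)$. Its expected total learning time is*

1. *$O(n^{k+1})$ in general;*
2. *$O(n^k)$ if $\mu$ is anchored;*
3. *$O(n)$ if the variables are independent and none has a fixed first letter.*

*Proof.* Let $h_1,\dots,h_m$ be the range. First consider finding $\psi$ with $h_i(\psi)=Y_i$ for all $i$, given strings $Y_i$ of length $O(n)$.

Call a string $\phi$ of constants and variables *feasible* if each $h_i(\phi)$ is a prefix of $Y_i$. Its *state* records the number of constants and the number of occurrences of each variable. The state determines all lengths $|h_i(\phi)|$. Hence it determines, in constant time, which one-symbol extensions are feasible. A search of the $O(n^{k+1})$ states finds $\psi$ if it exists.

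In the anchored case, look at the two strings belonging to $(u,\dots,u)$ and $(v,\dots,v)$. The next symbol must be a constant if their next letters agree, and a variable otherwise. By induction, feasible strings of equal length have their variables at the same places. Their state is thus determined by the length and the numbers of $x_1,\dots,x_{k-1}$, and a table of size $O(n^k)$ suffices.

In case 3, the vectors $(h_i(z)[1])_{i\le m}$ are different for the $k+2$ symbols $z$. So there is at most one feasible extension at every step.

The learner stores the distinct examples. Whenever a new one arrives, which happens at most $m$ times, it runs the search for every surjection from $\{h_1,\dots,h_m\}$ onto the stored set. It outputs a solution if it finds one, and in all other rounds it repeats its previous guess. Once every substitution has been drawn, its guess is correct and final. This takes at most $\sum_i1/\mu(h_i)$ rounds in expectation. Apart from the searches, a round costs $O(n)$. ∎

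## 4. CHAINS OF EMBEDDINGS

We now introduce the intermediate problem. An *embedding* is a map $f:[0,L]\to[0,L']$ with $f(0)=0$, $f(L)=L'$, and $f(q+1)-f(q)\in\{1,2\}$ for all $q<L$. A step of size 2 is a *jump*.

**DEFINITION 3.** A *$k$-chain* over an alphabet $\Gamma$ consists of

- lengths $L_0<\dots<L_k$, where $[0,L_j]$ is the set of *positions of level $j$*;
- *texts* $T_j:[0,L_j]\to\Gamma$ and *programs* $P_j:[0,L_{j-1}]\to2^\Gamma$, for $j\in[1,k]$;
- a set $A\subseteq[0,L_k]$ of *alarm positions* and a set $K\subseteq[0,L_0]$ of *blocked positions*.

A *solution* is a sequence of embeddings $f_j:[0,L_{j-1}]\to[0,L_j]$ such that

- **(C1)** $T_j(f_j(q))\in P_j(q)$ for all $j$ and $q$;
- **(C2)** $F=f_k\circ\dots\circ f_1$ is an embedding;
- **(C3)** every alarm position is the image under $F$ of a position outside $K$.

We call the sets $P_j(q)$ *instructions*. A program segment occupying $[q+1,q+\ell]$ is *placed at* $q$ and *entered at* $f_j(q)$. A *run* of the segment starts at the entry position and makes $\ell$ steps of size 1 or 2 that obey its instructions.

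Fix an instance of $(k+1)$-OV with vectors $v_{j,\beta}$, where $j\in[0,k]$ and the index $\beta$ is read modulo $N$. Coordinates are numbered from 0.

The plan is as follows. Each $f_j$ first selects a shift between lists $j-1$ and $j$. It then converts every bit of list $j$ into a small temporary displacement. These displacements add up under composition, so (C3) can detect whether all the bits are 1.

### 4.1. *The Texts*

Put
$$G=2k+2,\quad H=4G,\quad \theta=(k+1)H,\quad M_j=2\theta+2j,\quad B_j=dM_j\qquad(0\le j\le k).$$
Write a position of level $j$ as
$$y=\beta B_j+eM_j+s,\qquad 0\le e<d,\quad 0\le s<M_j.$$
We call $\beta$ its *block*, $e$ its *frame*, $s$ its *colour*, and $\lfloor s/H\rfloor$ its *sector*. The letter $T_j(y)$ has four components:

- the colour $s$;
- a *start flag*, which is set iff $e=s=0$;
- the $e$-th binary digit of $\beta$;
- the *data bit* $v_{j,\beta}[e]$.

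Thus $\Gamma=[0,M_k-1]\times\{0,1\}^3$ depends only on $k$.

### 4.2. *Selecting a Shift*

Fix $j\ge1$ and write $B=B_j$. A *selector* with parameter $\beta_0$ consists of stages $t=0,\dots,N-2$, each with $2B$ instructions. In stage $t$ let $z=(\beta_0+3t)B$.

- For $1\le i\le B+2$, instruction $i$ allows all letters of colour $i\bmod M_j$, and also the single letter $T_j(z+i+\min\{i,2\})$.
- For $B+2<i<2B$, instruction $i$ allows all letters.
- Instruction $2B$ allows the letters with the start flag set.

**LEMMA 2.** *Let the selector be entered at $(\beta_0+\lambda)B$, where $\lambda\in[0,N-1]$. For every $\lambda'\in[\lambda,N-1]$ it has exactly one run with $(\lambda'-\lambda)B$ jumps. It has no other runs.*

*Proof.* Suppose stage $t$ is entered at the start of a block $\beta$ with $|\beta-\beta_0-3t|<N$. The colours leave two possibilities for the first $B+2$ steps. Either none of them is a jump, or exactly the first two are.

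In the second case the run visits every frame of block $\beta$ and compares it with the same frame of block $\beta_0+3t$. Since $2^d\ge N$, this succeeds iff $\beta=\beta_0+3t$.

The start flag forces the number of jumps in the stage to be a multiple of $B$, and only $B-2$ steps remain. So none of these is a jump in the first case, and all are jumps in the second. The stage advances by two or three blocks, respectively.

Write the entry block of stage $t$ as $\beta_0+2t+\ell$. Initially $\ell=\lambda$. We have shown that $\ell$ may always stay unchanged, and that it may increase by 1 iff $\ell=t$. In particular, $\ell$ stays in $[0,N-1]$, which justifies the assumption on $\beta$. No increase is possible before stage $\lambda$. From then on, one omitted increase excludes all later ones. Thus the final value $\lambda'$ is reached precisely by increasing in stages $\lambda,\dots,\lambda'-1$. ∎

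### 4.3. *Scanning the Vectors*

Put
$$R=2kNB_k,\qquad S=8kNd\,M_0M_1\cdots M_k,\qquad Q=(k+1)S,\qquad m_j=jN+1.$$
Then $S\ge4R$, and $S$ is a multiple of every $NB_j$.

The *scanner* of $P_j$ is placed at $Q$ and extends over $m_j$ blocks of level $j-1$. It will be entered at $Q+\lambda B_j$ for some $\lambda\in[0,N-1]$. For $0\le\beta<m_j$, $0\le e<d$, and $0\le s\le M_{j-1}$, define the *phase* $u$ of a run by
$$f_j(Q+\beta B_{j-1}+eM_{j-1}+s)=Q+(\beta+\lambda)B_j+eM_j+s+u.\tag{1}$$
Since $M_j=M_{j-1}+2$, phase $u+2$ at the end of a frame is phase $u$ at the start of the next.

We number the instructions for a frame by $s=1,\dots,M_{j-1}$. Instruction $s$ *allows phase $u$* if it allows the letters of colour $(s+u)\bmod M_j$. Only phases in $[0,2G+2]$ will be allowed. A step raises the phase by at most 1, and $2G+3<M_j$. So the colours do enforce the stated phases.

For $\xi\in\{0,1\}$ define displacements $o^\xi_s$ by
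$$o^1_s=\min\{2,\max\{0,s-jH\}\},\qquad o^0_s=\min\{2,\max\{0,s-\theta-jH\}\}.$$
Both rise from 0 to 2, the first in sector $j$ and the second in sector $k+1+j$. In particular,
$$o^\xi_s=2\xi\qquad\text{for }\theta\le s<\theta+H.\tag{2}$$

The *tracks* are $0,G,2G$ if $j=1$. If $j\ge2$, the only track is 0. Instruction $s$ allows the phases $g+o_s^\xi$ for all tracks $g$ and both values of $\xi$, with two exceptions:

- **(i)** At $s=\theta$, phase $g+2\xi$ is allowed only for letters with data bit $\xi$.
- **(ii)** For $j=1$, in the first frame of every block, the instructions $s=1,\dots,G$ allow the phases $0,\ s,\ G+s,\ 2G$ instead.

Let $\Delta_1=2dm_1+2G$, and let $\Delta_j=2dm_j$ for $j\ge2$.

**LEMMA 3.** *For $j\ge2$ the scanner has exactly one run. For $j=1$ it has exactly $N$ runs that end on track $2G$, one for each $\lambda_0\in[0,N-1]$. These runs have the following properties.*

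1. *For $s\ge G$, the phase in (1) is $g+o_s^\xi$ with $\xi=v_{j,\beta+\lambda}[e]$. If $j=1$, then $g$ is $0$, $G$, or $2G$ according as $\beta<\lambda_0$, $\beta=\lambda_0$, or $\beta>\lambda_0$. If $j\ge2$, then $g=0$.*
2. *The phase never exceeds $2G+2$ if $j=1$, and never exceeds 2 if $j\ge2$.*
3. *Each jump is a step from $s-1$ to $s$ with both values in $[\iota H,\iota H+G]$. Here $\iota\in\{j,k+1+j\}$, or $j=1$ and $\iota=0$.*
4. *There are $\Delta_j$ jumps.*

*Proof.* Apart from (ii), the sets of allowed displacements within a frame are successively
$$\{0\},\quad\{0,1\},\quad\{0,2\},\quad\{1,2\},\quad\{2\},$$
where the second and fourth last for one step each. Tracks are at least $G\ge4$ apart, so a run cannot change its track here. It must follow $o^0$ or $o^1$. At $s=\theta$ it reads a letter in frame $e$ of the block given by (1), so (i) forces $\xi=v_{j,\beta+\lambda}[e]$. The run ends the frame with displacement 2 and hence starts the next frame on the same track.

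Under (ii), a run on track 0 either makes no jump or jumps in all $G$ steps. A run on track $G$ must jump in all $G$ steps, and a run on track $2G$ cannot jump. The possible transitions at the start of a block are therefore
$$0\to0,\qquad0\to G,\qquad G\to2G,\qquad2G\to2G,$$
each in exactly one way. There are $m_1=N+1$ blocks. So a run ends on track $2G$ iff it uses track $G$ in one of the first $N$ blocks.

Assertions 1–3 follow. There are two jumps per frame, and $2G$ further jumps if $j=1$. This gives Assertion 4. ∎

### 4.4. *Proof of Correctness*

We now assemble the chain. Let
$$L_0=(2k+2)S,\qquad L_j=L_{j-1}+(N-1)B_j+\Delta_j.$$
The program $P_j$ contains three segments:

- a selector placed at $jS$, with parameter $jS/B_j$;
- the scanner, placed at $Q$;
- a selector placed at $(k+1+j)S-\Delta_j$, with parameter $(k+1+j)S/B_j$.

We have $\Delta_j\le3GdN\le NB_k$. Hence $L_k-L_0\le R$, and the three segments lie within distance $R$ of $jS$, $(k+1)S$, and $(k+1+j)S$, respectively. In particular, they are disjoint.

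Every other position $q$ carries a *waiting instruction*. It allows the letters of colour $q\bmod M_j$ if $q\le Q$, and those of colour $(q+\Delta_j)\bmod M_j$ otherwise. Finally, put
$$\begin{aligned}
A&=\{y\in[Q,Q+R]\mid y\text{ has colour }\theta+G+2k\text{ on level }k\},\\
K&=\{Q+\beta B_0+eM_0+\theta\mid0\le\beta<N,\ 0\le e<d,\ v_{0,\beta}[e]=1\}.
\end{aligned}$$

**LEMMA 4.** *This $k$-chain has $L_k=O(Nd)$ and can be constructed in time $O(Nd)$. It has exactly as many solutions as the instance of $(k+1)$-OV.*

*Proof.* The size and time bounds are immediate. We examine the three conditions in turn.

*Condition (C1).* The waiting instructions forbid jumps before the first selector. By Lemma 2, that selector produces $f_j(q)=q+\lambda_jB_j$ for an arbitrary $\lambda_j\in[0,N-1]$, in exactly one way. The following waiting instructions preserve this shift, so the scanner is entered at $Q+\lambda_jB_j$.

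For $j=1$, the instruction after the scanner demands colour $2G+1$, which can be reached only from track $2G$. Thus Lemma 3 applies, and after the scanner we have $f_j(q)=q+\lambda_jB_j+\Delta_j$.

The second selector is therefore entered $\lambda_j$ blocks after the block given by its parameter. By Lemma 2, exactly one of its runs leads to $f_j(L_{j-1})=L_j$, namely the one with $\lambda'=N-1$.

Consequently, the sequences of embeddings satisfying (C1) correspond bijectively to the tuples $(\lambda_0,\dots,\lambda_k)\in[0,N-1]^{k+1}$.

*Condition (C2).* We show that every such sequence satisfies (C2) and has $A$ in the image of $F$.

Let $F_j=f_j\circ\dots\circ f_1$, and let $F_0$ be the identity. Call level $j$ *active at* $q\in[0,L_0-1]$ if $f_j$ jumps between $F_{j-1}(q)$ and $F_{j-1}(q+1)$. If at most one level is active at $q$, then $F(q+1)-F(q)\le2$.

We always have $0\le F_j(q)-q\le R$. So if the activity is due to a segment near $\iota S$, then
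$$\iota S-2R\le q<\iota S+R\qquad\text{and}\qquad F(q+1)\le\iota S+2R.$$
These ranges for $q$ are disjoint for different $\iota$. Each selector has its own value $\iota\ne k+1$. Hence a selector is never active together with another level, and it causes no position of $[Q,Q+R]$ to be omitted by $F$.

Now let the lowest active level $j$ be active in its scanner. By Lemma 3, the positions $F_{j-1}(q)$ and $F_{j-1}(q+1)$ lie in one frame and have colours in $[\iota H,\iota H+G]$, where $\iota\in\{0,j,k+1+j\}$.

For $i<k$, the map $f_i$ sends its scanner interval $[Q,Q+m_iB_{i-1}]$ into the next one, since
$$(\lambda_i+m_i)B_i+2G\le m_{i+1}B_i.$$
So (1) applies on all remaining levels. Together they raise a colour by at most $2G+2k<3G$. Since $H=4G$, the two images stay in sector $\iota$ of a common frame. A higher level $i$ jumps only in sectors $i$ and $k+1+i$, so it is not active. Moreover, the position omitted by $F$ lies in sector $\iota\ne k+1$, whereas alarm positions lie in sector $k+1$.

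*Condition (C3).* Since $A$ lies in the image of $F$ and $F$ is injective, (C3) says that $F(K)\cap A=\emptyset$.

Let $q=Q+\beta B_0+eM_0+\theta$ with $0\le\beta<N$. Apply Lemma 3 and (2) on each level. All images of $q$ stay in sector $k+1$. We find that $F(q)\in[Q,Q+R]$ and that its colour is
$$\theta+g+2\sum_{j=1}^kv_{j,\,\beta+\lambda_1+\dots+\lambda_j}[e].$$
Here $g\in\{0,G,2G\}$, and $g=G$ iff $\beta=\lambda_0$. Because $2k<G$, this is the alarm colour iff $\beta=\lambda_0$ and all $k$ bits are 1.

By the definition of $K$, condition (C3) therefore holds iff the indices
$$\lambda_0,\quad\lambda_0+\lambda_1,\quad\dots,\quad\lambda_0+\dots+\lambda_k\pmod N$$
solve the instance of $(k+1)$-OV. Every tuple of indices arises exactly once. ∎

## 5. ENCODING CHAINS BY PATTERNS

Put $c=k|\Gamma|+3$ and
$$r=a^{c+1}b,\qquad w_k=ra.$$
These strings depend only on $k$ and have length $O(k^3)$. For $i\in[0,k]$ define the substitution
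$$h_i=(\underbrace{w_k,\dots,w_k}_{i},\underbrace{a,\dots,a}_{k-i}).$$

It is convenient to work first with erasing morphisms $g_i$. They fix $a$ and $b$, and they map $x_j$ to $r$ if $j\le i$ and to $\varepsilon$ otherwise. Note that $g_k$ erases nothing.

Give $a$ weight 1, give $b$ weight $-(c+1)$, and give all variables weight 0. The weight of a string is the sum over its symbols, so each $g_i$ preserves weights. Such prefix sums are familiar from Łukasiewicz words and have been applied to word equations by Saarela [12].

**DEFINITION 4.** A *brick* is a nonempty string of weight 0 all of whose nonempty proper prefixes have positive weight. A brick is *proper* unless it is a single variable.

A string of weight 0 without prefixes of negative weight factors uniquely into bricks. If $g_0(\phi)$ is a product of bricks, then so is $\phi$. A proper brick begins with $a$ and ends with $b$, and each $g_i$ maps it to a brick. Therefore the bricks of $g_i(\phi)$ are exactly the nonempty images of the bricks of $\phi$.

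Let $D(0)=\varepsilon$, $D(1)=r$, and $D(2)=ara^cb$. For $t\in\{0,1,2\}^c$ define the brick
$$W(t)=aD(t_1)\,aD(t_2)\cdots aD(t_c)\,ab.$$
Then $W(0,\dots,0)=r$ and $W(1,0,\dots,0)=D(2)$. We call vectors $t^0,\dots,t^k$ a *staircase* if
$$t^0_e\le t^1_e\le\dots\le t^k_e\le t^0_e+1\qquad\text{for all }e\in[1,c].$$

**LEMMA 5.** *A string $\phi$ with $g_i(\phi)=W(t^i)$ for all $i\in[0,k]$ exists iff $t^0,\dots,t^k$ is a staircase. In that case $\phi$ is unique, it is a proper brick, and each of its variables is followed by $a$.*

*Proof.* Any such $\phi$ is a proper brick, since $g_k(\phi)$ is a brick and $g_0(\phi)\ne\varepsilon$.

For $e\in[1,c]$, the longest prefix of $W(t)$ of weight $e$ ends after $D(t_e)$. For $e=c+1$ it ends before the final $b$. In each case, all longer proper prefixes have weight greater than $e$.

Consider the longest prefix of $\phi$ of weight $e$. It is followed by a constant. Applying $g_0$ shows that all longer proper prefixes of $\phi$ have weight greater than $e$. Since $r$ has no prefix of negative weight, each $g_i$ maps the chosen prefix to the longest prefix of weight $e$ of $W(t^i)$. Cutting at these prefixes gives
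$$\phi=a\phi_1\,a\phi_2\cdots a\phi_c\,ab,\qquad g_i(\phi_e)=D(t^i_e).$$

Each $\phi_e$ is empty, a variable, or a proper brick. In the last case $g_i(\phi_e)=W(t^i_e-1,0,\dots,0)$ for all $i$. The same cutting then gives $\phi_e=a\phi'a^cb$, with all $g_i(\phi')$ in $\{\varepsilon,r\}$. Thus $\phi'$ is empty, a variable, or $r$. This leaves the following possibilities, where $j\in[1,k]$.

| $\phi_e$ | $t_e^0,\dots,t_e^k$ |
|---|---|
| $\varepsilon$ | all 0 |
| $x_j$ | 0 below index $j$, then 1 |
| $r$ | all 1 |
| $ax_ja^cb$ | 1 below index $j$, then 2 |
| $ara^cb$ | all 2 |

Every sequence permitted in a coordinate of a staircase occurs exactly once. All assertions follow. ∎

Given a $k$-chain over $\Gamma$, we assign a vector $t(i,y)$ to position $y$ of level $i$:

- The first coordinate is 1, and the last coordinate is 0.
- The second coordinate is 0 if $i=0$ and $y\in K$. It is 2 if $i=k$ and $y\in A$. Otherwise it is 1.
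- The other coordinates are indexed by $(j,\gamma)\in[1,k]\times\Gamma$. Such a coordinate is 1 if $i>j$, or if $i=j$ and $T_j(y)\ne\gamma$, or if $i=j-1$ and $\gamma\notin P_j(y)$. Otherwise it is 0.

We call the bricks $W(t(i,y))$ *nodes*. Each node is longer than $r$. The example strings are
$$X_i=W(t(i,0))\;r\;W(t(i,1))\;r\;\cdots\;r\;W(t(i,L_i)),\qquad i\in[0,k].$$
They can be constructed in time $O(L_k)$.

**LEMMA 6.** *The number of patterns $\pi\in\mathit{Pat}_k$ with*
$$h_i(\pi)=X_i\qquad\text{for all }i\in[0,k]\tag{3}$$
*equals the number of solutions of the chain. If this number is positive, then $|X_0|<\dots<|X_k|$.*

*Proof.* We describe both kinds of objects by lists of columns. A *column of birth* $j\in[0,k]$ is a tuple $(y_j,\dots,y_k)$ of positions, one from each level $i\ge j$. It is *valid* if $j$ zero vectors followed by $t(j,y_j),\dots,t(k,y_k)$ form a staircase. Inspection of the coordinates shows that this means
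$$T_i(y_i)\in P_i(y_{i-1})\ \text{ for all }i>j,\qquad\text{and}\qquad y_k\in A\ \Rightarrow\ (j=0\text{ and }y_0\notin K).\tag{4}$$
A *column list* is a sequence of columns that enumerates the positions of every level in order, begins and ends with birth 0, and has no two adjacent columns of positive birth.

*Solutions and column lists.* Let embeddings satisfy (C2). Every $q\in[0,L_0]$ gives a column $(F_0(q),\dots,F_k(q))$ of birth 0. The differences $F_i(q+1)-F_i(q)$ are nondecreasing in $i$ and at most 2. If they first equal 2 on level $j$, the omitted positions on levels $j,\dots,k$ form a column of birth $j$. Its entries are mapped to one another, since the embeddings are strictly increasing.

Conversely, every column list defines embeddings satisfying (C2). By (4), conditions (C1) and (C3) hold iff all columns are valid.

*Column lists and strings.* In a list of valid columns, replace each column by the brick from Lemma 5. Put $r$ between adjacent columns of birth 0, and put $x_j$ on both sides of every column of birth $j>0$. The resulting string $\phi$ satisfies $g_i(\phi)=X_i$ for all $i$. Different lists give different strings.

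We show that there are no other such strings $\phi$. Read the bricks of $\phi$ and of all $X_i$ from left to right. A proper brick of $\phi$ consumes one brick of every $X_i$, and the lengths of these are nondecreasing in $i$. A variable $x_j$ consumes a brick $r$ from exactly the $X_i$ with $i\ge j$. So a variable is impossible when $X_k$ shows a node.

In particular, the first and last bricks of $\phi$ are proper and consume a node from every $X_i$. No $X_i$ is exhausted before $\phi$ ends.

Suppose a brick other than the last has just consumed a node from every $X_i$. Then all strings show $r$. If the next brick is proper, it equals $r$, and afterwards all strings show nodes. Otherwise the next brick is some $x_j$, and the continuation is forced:

- The strings with $i\ge j$ now show nodes, and the others show $r$. So the next brick is proper. By Lemma 5 it represents a valid column of birth $j$.
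- The strings with $i<j$ now show nodes, and the others show $r$. A proper brick is impossible, because the node of $X_0$ is longer than $r$. So some $x_{j'}$ with $j'\ge j$ follows.
- If $j'>j$, then afterwards $X_k$ shows a node, which excludes a variable. Also $X_0$ shows a node while $X_j$ shows $r$, which excludes a proper brick. Hence $j'=j$, and all strings show nodes again.

In both cases the following brick represents a valid column of birth 0. By induction, $\phi$ comes from a list of valid columns.

*Strings and patterns.* Let $\tau$ replace each $x_j$ by $x_ja$. Then $h_i=g_i\circ\tau$. The morphism $\tau$ is injective, and its image consists of the strings in which every variable is followed by $a$. All strings $\phi$ found above have this property. So $\tau$ maps the patterns satisfying (3) bijectively onto them.

Finally, $L_j>L_{j-1}$ implies that some column has birth $j$. Hence $x_j$ occurs in $\pi$, and $|X_j|>|X_{j-1}|$. ∎

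## 6. LOWER BOUNDS ON THE TOTAL LEARNING TIME

### 6.1. *Arbitrary Finite Distributions*

Let $\mu_k$ be the uniform distribution on $h_0,\dots,h_k$. We can now prove the main result.

**THEOREM 2.** *Let $k\ge1$ and $\delta>0$. Unless the $(k+1)$-OV conjecture fails, no learner for $\mu_k$ has expected total learning time $O(n^{k+1-\delta})$ on the $\mu_k$-identifiable targets.*

*Proof.* Suppose a learner has expected total time at most $Cn^{k+1-\delta}$, where we may assume $\delta<1$. Given an instance of $(k+1)$-OV, apply Lemmas 1, 4, and 6. We obtain $X_0,\dots,X_k$, each of length $O(Nd)$. Put $n=|X_0|$.

Simulate the learner for $2Cn^{k+1-\delta}$ steps on independent uniform choices from $X_0,\dots,X_k$. Accept if some hypothesis satisfies (3) after a renaming of its variables. Only hypotheses of length $n$ can do so. Each test therefore takes time $O(n)$, which is dominated by the cost of reading the example of that round.

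We never accept an unsolvable instance. Suppose that exactly one solution remains after Lemma 1. Then exactly one pattern $\pi$ satisfies (3), and $|\pi|=n$.

This pattern is $\mu_k$-identifiable. Indeed, let $L(\psi,\mu_k)=\{X_0,\dots,X_k\}$. We have $|h_0(\psi)|\le\dots\le|h_k(\psi)|$, and the lengths of the $X_i$ increase strictly. Hence $\psi$ satisfies (3), and $\psi=\pi$.

The simulated examples have exactly the distribution generated by $\pi$ and $\mu_k$. By Markov's inequality, the learner converges within the time limit with probability at least $1/2$, and then we accept.

Repeating the whole procedure $O(\log^{k+1}N)$ times decides $(k+1)$-OV with bounded error in time $N^{k+1-\delta/2}\mathrm{poly}(d)$. ∎

### 6.2. *Distributions with Well-Behaved Marginals*

For $k\ge2$, let $\nu_k$ be uniform on the following $k+1$ substitutions:
$$(b,\dots,b)\qquad\text{and}\qquad(\underbrace{w_{k-1},\dots,w_{k-1}}_{i},\underbrace{a,\dots,a}_{k-i}),\quad i\in[0,k-1].$$
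For two variables these are just $(b,b)$, $(a,a)$, and $(w_1,a)$.

**THEOREM 3.** *Let $k\ge2$. The distribution $\nu_k$ is anchored, and under it every variable satisfies Assumptions 1–4 and $p<1$. Unless the $k$-OV conjecture fails, there is no $\delta>0$ for which a learner for $\nu_k$ has expected total learning time $O(n^{k-\delta})$ on the $\nu_k$-identifiable targets.*

*Proof.* The range is finite and contains $(a,\dots,a)$ and $(b,\dots,b)$. A single letter has no symmetry and is generated by no pattern of length greater than 1. This proves the assertions about $\nu_k$.

Apply the reduction of Theorem 2 with $k-1$ variables to an instance of $k$-OV. It produces $X_0,\dots,X_{k-1}$. Add the example $b^n$, where $n=|X_0|$, and simulate the learner on uniform choices from these $k+1$ strings. Accept if some hypothesis, after renaming and then replacing $x_k$ by $a$, satisfies (3) for $k-1$ variables. Again, no unsolvable instance is accepted.

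Suppose $\pi$ is the unique solution of (3). Let $\pi'$ arise from $\pi$ by replacing every constant $a$ by $x_k$. Its examples under $\nu_k$ are exactly $b^n,X_0,\dots,X_{k-1}$. It remains to show that $\pi'$ is $\nu_k$-identifiable.

Let $\psi$ have the same $k+1$ distinct examples. Comparing lengths shows that the substitution with $i\ge1$ copies of $w_{k-1}$ yields $X_i$. It also shows that $(a,\dots,a)$ and $(b,\dots,b)$ yield $X_0$ and $b^n$ in some order.

If $(a,\dots,a)$ yielded $b^n$, then $\psi=b^n$ would have only one example. So $(b,\dots,b)$ yields $b^n$, and $\psi$ contains no constant $a$. Replacing $x_k$ by $a$ in $\psi$ gives a solution of (3), which must be $\pi$. Hence $\psi=\pi'$.

The proof is completed as for Theorem 2. ∎

By Theorem 1, the exponents in Theorems 2 and 3 are attained. Moreover, the product of the marginals of $\nu_k$ permits linear time. So the increase from exponent 1 to exponent $k$ is caused by correlation alone.

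### 6.3. *One Variable*

The distribution $\mu_1$ is uniform on $\{a,w_1\}$. It satisfies Assumptions 1–4 as stated, but it has $p=1$. By Theorem 2, the linear bound of [10] does not extend to it unless the 2-OV conjecture fails. This remains true if unidentifiable targets are excluded. It therefore also remains true for the alternative goal $L(\psi,\mu)=L(\pi,\mu)$ mentioned in Section 3 of [10].

The construction also applies to the problem of finding a longest one-variable pattern that generates a sample, which Angluin [2] solved in polynomial time.

**COROLLARY 1.** *Unless the 2-OV conjecture fails, there is no $\delta>0$ for which a longest one-variable pattern generating two given binary strings of total length $\ell$ can be found in time $O(\ell^{2-\delta})$.*

*Proof.* Construct $X_0,X_1$ for $k=1$, and write $x=x_1$. By Lemma 6 we may assume $|X_1|>|X_0|$. Let $\Lambda=|X_1|$ and
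$$Y_0=ab^\Lambda X_0,\qquad Y_1=w_1b^\Lambda X_1.$$
No common pattern is longer than $Y_0$. If $\pi$ satisfies (3), then $xb^\Lambda\pi$ is a common pattern of length $|Y_0|$.

Conversely, let $\psi$ have length $|Y_0|$ and generate $Y_0$ and $Y_1$ by substituting $\sigma$ and $u$, respectively. Then $x$ occurs in $\psi$, the string $\sigma$ is a letter, and $2\le|u|<|w_1|+\Lambda$. Since $Y_0$ and $Y_1$ have equal weight, so do $\sigma$ and $u$. Note that $Y_0$ begins with $ab$ and $Y_1$ with $aa$.

Suppose $\sigma=b$. Then $\psi$ begins with $ax$, and $u$ is a prefix of $a^cbab^\Lambda$ of weight $-(c+1)$. Thus $u=a^cbab$. Since $|Y_1|-|Y_0|>|r|=|u|-1$, the variable occurs at least twice. But $bab$ occurs only once in $Y_1$, because every $b$ in $X_1$ is preceded by $aa$. This is a contradiction.

Hence $\sigma=a$, and $\psi=xb^\Lambda\pi$ for some $\pi$. Now $u$ is a prefix of $w_1b^\Lambda$ of weight 1 and length at least 2, so $u=w_1$. Thus $\pi$ satisfies (3). By Lemmas 4 and 6, the length of a longest common pattern decides the instance. ∎

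## 7. CONCLUSIONS

Under the conditions of [10], a constant expected number of examples both determines a one-variable pattern and allows it to be computed in linear time. We have shown, assuming SETH for randomized algorithms, that these two properties come apart beyond that setting. For known distributions with finite range the optimal exponent is $k+1$, and for anchored ones it is $k$. A linear-time theory for several variables therefore needs conditions on their joint distribution.

Two questions remain. First, consider the finite distributions for which we assume only that every variable satisfies the conditions of [10]. For $k\ge2$, our results place the worst exponent of this class between $k$ and $k+1$, and we do not know its value.

Second, our hard targets are identifiable, but not all patterns are. For example, $x_1a^cba$ and $rx_1$ have the same examples under $\mu_k$. It would be interesting to know whether a fixed distribution can make every pattern identifiable and still force superlinear time.
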